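\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}

\title{Learning Large-Margin Halfspaces from a Few Attributes per Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a learner may read only $k$ attributes of each training example, least-squares regression is well understood, but distribution-free classification is not. We determine the minimax classification error for halfspaces with margin $\gamma$ in this model, up to universal constants in the exponent. With $n$ separable examples in dimension $d\ge 4k$, and $n\ge(d/\gamma)^4$, the error is
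\[
\exp\Big(-\Theta\big(1+\min\{k\sqrt\gamma,\ \gamma^{1/2}k^{1/4}(\log n)^{3/4},\ \log n\}\big)\Big).
\]
Thus $\Theta(\gamma^{-1/2}\log(1/\varepsilon))$ attributes per example are necessary and sufficient for error $\varepsilon$. Above this threshold, a fixed small error costs $\exp(\Theta((k\gamma^2)^{-1/3}))$ examples, up to polynomial factors. We also determine the effect of a small fraction of margin violations, and we prove the same rates for Boolean attributes with an $\ell_1$ margin. The upper bound is attained by stochastic gradient descent on a convex polynomial loss. The lower bound covers all adaptive and improper learners.
\end{abstract}

\section{Introduction}

Learning theory usually assumes that training examples are observed in full. In a medical study, however, each participant may agree to only a few tests, although the final diagnostic rule can use all of them. Ben-David and Dichterman \cite{bd} modeled this by letting the learner choose $k$ of the $d$ attributes of each example.

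For linear prediction in this model, most progress concerns the squared loss, where two attributes per example suffice \cite{css,hk}. Much less is known about classification, for which the model was introduced. Threshold functions of small weight are weakly learnable under any distribution, but weak learning does not imply strong learning here \cite{bdjks}. Cesa-Bianchi et al.\ \cite{css} noted that the guarantees of \cite{bd} for classes resembling linear predictors need product distributions, and they asked how to handle other losses. Bullins et al.\ \cite{bhk} then showed that the hinge risk cannot be minimized to arbitrary precision.

These results leave open the basic question for the setting of the Perceptron. \emph{If the data are separable with margin $\gamma$, how many attributes per example, and how many examples, are needed to reach classification error $\varepsilon$?} Estimating the margin of one example to within $\gamma$ by sampling takes about $\gamma^{-2}$ attributes. To our knowledge, it was not known whether a learner needs that many.

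The model has a close analogue in the analysis of the variance of a treatment effect by Xu and Mazaheri \cite{xm}. Two potential outcomes are two attributes of which only one can be read. Xu and Mazaheri show that their cross moment is not identified, because a sign flip leaves the data unchanged. They also show that it becomes a product of conditional means once the outcomes are conditionally uncorrelated, and that the variance then splits into an explained part and an exogenous part.

Our argument has parallels to these three steps. A learner who samples attributes at random obtains probes of the margin that are conditionally independent by design, so every polynomial risk of degree below $k$ is identified. The exogenous variance of the probes determines the cost of estimating such a risk, and we construct a convex loss that trades this cost against classification error. A sign flip on a hidden part of the population shows that no learner achieves a better trade.

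To state the result, allow a fraction $\eta\ge0$ of the examples to violate the margin, and put
\begin{equation}\label{eq:phi}
m=\min\{k,\log n\},\qquad L=\min\{m,\log(1/\eta)\},\qquad
\Phi=\min\big\{L,\ (\gamma L)^{1/2}(km)^{1/4}\big\}.
\end{equation}
We prove that the minimax error lies between $ce^{-C\Phi}$ and $Ce^{-c\Phi}$ when $n\ge(d/\gamma)^4$, $\eta\le\gamma^2$ and the dimension is large enough. For $\eta=0$ this is the rate in the abstract. It has two thresholds: learning becomes possible at about $\gamma^{-1/2}$ attributes, and it becomes possible with polynomially many examples only near $\gamma^{-2}$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} defines the model. Section~\ref{sec:ident} describes what $k$ attributes can and cannot identify. Section~\ref{sec:est} presents the learner and the matching lower bound, and Section~\ref{sec:cons} converts them into attribute and sample complexities. All proofs are in Appendix~\ref{app}.

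\section{Related Works}\label{sec:related}

\paragraph{Restricted Focus of Attention}
Ben-David and Dichterman \cite{bd} gave learners for classes such as bounded-width DNF and axis-aligned rectangles. Birkendorf et al.\ \cite{bdjks} studied decision lists and thresholds of parities. For the latter they obtained weak learning in general and strong learning under the uniform distribution. Our Boolean result determines the budget needed for strong, distribution-free learning of a linear threshold function with a margin.

\paragraph{Attribute-Efficient Regression}
Efficient learners for the squared loss appear in \cite{css,hk}. Hazan and Koren \cite{hk} also treat support-vector regression, with a budget that holds only in expectation. Such a budget allows some examples to be read in full, which ours forbids. The lower bounds of \cite{bhk} use a hard budget, but they concern excess convex risk and do not determine the classification error on separable data. A recent preprint studies learning with erasures \cite{erasures}. We have not compared our bounds with it in detail; ours concern attributes chosen by the learner.

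\paragraph{Products of Conditional Means}
We share with \cite{xm} the plan of identifying a cross moment through a product and then separating the exogenous variance. None of their theorems is needed in our proofs. The estimators that implement the plan are older. Our probes are those of \cite{chw,css,hk}, products of independent noisy copies were used for analytic losses in \cite{noisy}, and our variance formula is a Hoeffding decomposition \cite{hoeffding}. The new ingredient in the upper bound is the loss, whose second derivative resembles the Dolph--Chebyshev window \cite{dolph}.

\paragraph{Moment Matching}
The closest lower-bound technique is that of Dagan and Feldman \cite{df}, who study large-margin learning under non-interactive local privacy. We borrow their idea of two blocks of coordinates carrying moment-matched margins. Chebyshev extrapolation and Hermite expansions are standard in such arguments \cite{wy,cl}, and the passage from almost equal to equal marginals is in the spirit of \cite{agm}. What we add is the choice of scales that gives the joint dependence on $k,\gamma,n$ and $\eta$ against interactive learners, while keeping the data exactly separable when $\eta=0$.

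\section{Problem Setting}\label{sec:setting}

Logarithms are natural unless a base is shown, and $\log(1/0)=\infty$. The letters $c,C$ denote positive universal constants that may change between occurrences. An example is a pair $(X,Y)$ with $Y\in\{\pm1\}$. We treat two geometries together:
\begin{align*}
\text{Euclidean:}&\quad X\in\mathbb R^d,\ \|X\|_2\le1, &\calW&=\{w:\|w\|_2\le1\},\\
\text{Boolean:}&\quad X\in\{\pm1\}^d, &\calW&=\{w:\|w\|_1\le1\}.
\end{align*}
In both, the margin $Yw^\top X$ lies in $[-1,1]$ for $w\in\calW$.

\paragraph{Minimax Error}
A \emph{$k$-attribute learner} receives $n$ independent examples. It sees all labels and at most $k$ attributes of each example. It may randomize, choose attributes adaptively, and return to earlier examples. It outputs an arbitrary measurable classifier $h$, which sees all attributes at test time. Write $\err_P(h)=P(h(X)\ne Y)$.

\begin{definition}
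Let $\calP(\gamma,\eta)$ be the set of laws $P$ for which some $w\in\calW$ has $P(Yw^\top X<\gamma)\le\eta$. The \emph{minimax error} is
\[
\calE=\inf_{\text{$k$-attribute learners}}\ \sup_{P\in\calP(\gamma,\eta)}\E\,\err_P(h).
\]
\end{definition}
The case $\eta=0$ is distribution-free PAC learning with margin $\gamma$.

\paragraph{Motivating Example}
Let $d=2$ and $k=1$. Draw $Y$ uniformly and set $X=YZ/\sqrt{10}$, where $Z$ is independent of $Y$ and uniform on three points:
\begin{align*}
\text{Case 1:}&\quad (1,-1),\ (-1,3),\ (3,1),\\
\text{Case 2:}&\quad (-1,1),\ (3,-1),\ (1,3).
\end{align*}
Both cases have margin $1/\sqrt{50}$, in the directions $(2,1)$ and $(1,2)$ respectively. Each coordinate of $Z$ is uniform on $\{-1,1,3\}$ in both, so the learner cannot distinguish them. Yet the first points of the two lists are negatives of each other, so a third of the population is labeled in opposite ways. Every learner has expected error at least $1/6$ in one of the cases. The question is how large such a hidden conflict can be for general $k$.

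\section{Identification}\label{sec:ident}

Our lower bounds use the following range of parameters.

\begin{assum}\label{as}
We have $0<\gamma\le1/20$, $0\le\eta\le1/2$ and $k\ge1$. In the Euclidean geometry $d\ge4k$. In the Boolean geometry $d\ge42k\gamma^{-2}\log(k/\gamma)$.
\end{assum}

Setting $n=\infty$ in \eqref{eq:phi} gives
\[
\Phi_\infty=\min\big\{k\sqrt\gamma,\ \sqrt{k\gamma\log(1/\eta)},\ \log(1/\eta)\big\}.
\]

\begin{thm}\label{thm:nonid}
Under Assumption~\ref{as}, there are $P_1,P_2\in\calP(\gamma,\eta)$ with the following properties. For every sample size, every $k$-attribute learner has the same output distribution under $P_1$ and $P_2$. Every classifier $h$ satisfies
\[
\err_{P_1}(h)+\err_{P_2}(h)\ge\tfrac18e^{-C\Phi_\infty}.
\]
\end{thm}

We next describe what can be identified. Fix $w\in\calW$ and write $t=Yw^\top X$. A \emph{probe} reads one random attribute $I$ and returns
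\begin{align*}
\text{Euclidean:}&\quad T=\|w\|_2^2\,YX_I/w_I, &\Pr(I=i)&=w_i^2/\|w\|_2^2,\\
\text{Boolean:}&\quad T=\|w\|_1\,\mathrm{sign}(w_I)\,YX_I, &\Pr(I=i)&=|w_i|/\|w\|_1.
\end{align*}
If $w=0$, we set $T=0$. Given $(X,Y)$, the probe has mean $t$ and variance $s^2\le1$.

Let $T_1,\dots,T_K$ be probes of one example with independent indices, and let $e_j$ be the $j$th elementary symmetric polynomial. For $p(u)=\sum_{j\le K}p_ju^j$, define
\begin{equation}\label{eq:phat}
\hat p=\sum_{j=0}^Kp_j\binom Kj^{-1}e_j(T_1,\dots,T_K).
\end{equation}

\begin{prop}\label{prop:id}
We have $\E[\hat p\mid X,Y]=p(t)$ and
\[
\E[\hat p^{\,2}\mid X,Y]=\sum_{j=0}^K\Big(\frac{p^{(j)}(t)}{j!}\Big)^2\binom Kj^{-1}s^{2j}.
\]
If $|p|\le M$ on $[-2,2]$, the right side is at most $M^2\exp(e^2(\deg p)^2/K)$.
\end{prop}

\begin{remark}
The counterpart of the variance decomposition in \cite{xm} is
\[
\mathrm{Var}(\hat p)=\underbrace{\mathrm{Var}\big(p(Yw^\top X)\big)}_{\text{explained by the example}}
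+\underbrace{\E\sum_{j\ge1}\Big(\frac{p^{(j)}(t)}{j!}\Big)^2\binom Kj^{-1}s^{2j}}_{\text{exogenous}}.
\]
Identification allows degree up to about $k$. The bound on the exogenous term is below $n$ for degree up to about $\sqrt{k\log n}$. The smaller of the two is $\sqrt{km}$, which explains its appearance in \eqref{eq:phi}.
\end{remark}

\section{Estimation}\label{sec:est}

We first construct a surrogate loss, then minimize it with probes, and finally show that the resulting rate is optimal.

\subsection{Preliminary}

The loss should be at least one on mistakes and tiny on margins above $\gamma$. It may be large on negative margins, at a price in variance and in sensitivity to violations. A parameter $R\in[\gamma,1]$ controls this. For an integer $N\ge1$, let $U_{N-1}$ be the Chebyshev polynomial of the second kind, and define
\begin{equation}\label{eq:loss}
\begin{gathered}
\varphi(t)=1-\frac{(t-\gamma/2)(t+R)}8,\qquad \kappa(t)=U_{N-1}(\varphi(t))^6,\\
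q(t)=\int_t^1(u-t)\kappa(u)\,du,\qquad \ell(t)=\frac{q(t)}{q(0)}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:loss}
The polynomial $\ell$ is convex and has degree less than $12N$. It is nonincreasing on $[-1,1]$, with $\ell(0)=1$ and $\ell(1)=0$. If $N\sqrt{\gamma R}\ge6$, then for a universal constant $C_0$,
\[
\ell(\gamma)\le C_0e^{-N\sqrt{\gamma R}},\qquad
\max_{[-2,2]}|\ell'|\le M:=C_0\gamma^{-1}e^{4NR}.
\]
\end{lem}

\subsection{The Learner}

With $m$ and $L$ as in \eqref{eq:phi}, set
\[
N_0=\min\{\sqrt{km},\,L/\gamma\},\quad R=L/N_0,\quad N=\lfloor N_0/200\rfloor,\quad
\Gamma=dMe^{1100N^2/k}.
\]
If $\Phi<2400$, output any halfspace. Otherwise start from $w_1=0$ and process the $i$th example $(X,Y)$ as follows.
\begin{enumerate}
\item Take $K=k-1$ probes at $w_i$, and compute \eqref{eq:phat} for $p=\ell'$.
\item Read one more attribute $J$, chosen uniformly and independently. Let $G_i$ be the vector with $d\,\hat p\,YX_J$ in coordinate $J$ and zeros elsewhere.
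\item Let $w_{i+1}$ be the Euclidean projection of $w_i-G_i/(\Gamma\sqrt n)$ onto $\calW$.
\end{enumerate}
The output is $h(x)=\mathrm{sign}(\bar w^\top x)$, where $\bar w=\frac1n\sum_{i\le n}w_i$. Each example costs $O(d\log d+k^2)$ arithmetic operations.

\begin{thm}\label{thm:upper}
Let $0<\gamma<1$, $k\ge1$, $n\ge(d/\gamma)^4$ and $\eta\le\gamma^2$. In either geometry, this learner reads at most $k$ attributes of each example, and for all $P\in\calP(\gamma,\eta)$,
\[
\E\,\err_P(h)\le Ce^{-\Phi/400}.
\]
\end{thm}

\subsection{Optimality}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{as}, for every $n\ge2$ we have $\calE\ge\frac1{32}e^{-C\Phi}$.
\end{thm}

Where both theorems apply, $\log(1/\calE)$ is determined up to universal multiplicative and additive constants. In particular, multiple passes, improper outputs and unlimited computation improve the exponent by at most a constant factor.

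\section{Attribute and Sample Complexity}\label{sec:cons}

Let $n^*$ be the least $n\ge2$ for which $\calE\le\varepsilon$. Write $\lambda=\log(1/\varepsilon)$ and $b=\log(1/\eta)$, and put
\[
k^*=\frac{\lambda}{\sqrt\gamma}+\frac{\lambda^2}{\gamma b},\qquad
S=\lambda+\Big(\frac{\lambda^4}{k\gamma^2}\Big)^{1/3}+\frac{\lambda^4}{k\gamma^2b^2}.
\]
The terms containing $b$ vanish for separable data.

\begin{cor}\label{cor}
Let Assumption~\ref{as} hold, with $\varepsilon\le c$ and $\eta\le\min\{\gamma^2,\varepsilon^C\}$. If $k\le ck^*$, then $n^*=\infty$. If $k\ge Ck^*$, then
\[
cS\le\log n^*\le CS+4\log(d/\gamma).
\]
\end{cor}

Table~\ref{tab} shows the separable case. For fixed $\varepsilon$ and $d$ polynomial in $1/\gamma$, polynomially many examples suffice if and only if $k=\Omega(\gamma^{-2}/\log^3(1/\gamma))$. The baseline of estimating each margin separately is therefore nearly optimal among polynomial-sample learners, although its budget is the fourth power of the smallest feasible one.

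Margin violations change both quantities. When $b$ is of order $\lambda$, the threshold rises from $\lambda/\sqrt\gamma$ to $\lambda/\gamma$, and $S$ becomes of order $\lambda+\lambda^2/(k\gamma^2)$.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
Attributes $k$ & $c\gamma^{-1/2}$ & $C\gamma^{-1/2}$ & $\gamma^{-1}$ & $\gamma^{-2}$\\\hline
Examples $n^*$ & $\infty$ & $\exp\Theta(\gamma^{-1/2})$ & $\exp\Theta(\gamma^{-1/3})$ & polynomial
\end{tabular}
\caption{Separable data and a fixed small $\varepsilon$, up to factors polynomial in $d/\gamma$.}
\label{tab}
\end{table}

\section{Conclusion}

We have determined how accurately a large-margin halfspace can be learned under a hard limit on the attributes read from each example. Conditionally independent probes identify polynomial risks, their exogenous variance limits the usable degree, and one convex polynomial loss attains the minimax exponent.

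The constants in the two exponents are far apart, and we make no claim about practical performance. The bounds are not shown to match for $n<(d/\gamma)^4$, for $\eta>\gamma^2$, or in dimensions below those of Assumption~\ref{as}. The case in which only a few attributes are hidden is a natural next question.

\begin{thebibliography}{99}
\bibitem{agm} N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Information Processing Letters}, 2003.
\bibitem{bd} S. Ben-David and E. Dichterman. Learning with restricted focus of attention. \emph{Journal of Computer and System Sciences}, 56(3):277--298, 1998.
\bibitem{bdjks} A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner and H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. \emph{Machine Learning}, 1998.
\bibitem{bhk} B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. \emph{NIPS}, 2016.
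\bibitem{cl} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
\bibitem{css} N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. \emph{ICML}, 2010. arXiv:1004.4421.
\bibitem{noisy} N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. \emph{IEEE Transactions on Information Theory}, 2011.
\bibitem{chw} K. L. Clarkson, E. Hazan and D. P. Woodruff. Sublinear optimization for machine learning. \emph{FOCS}, 2010.
\bibitem{df} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem{dolph} C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proceedings of the IRE}, 1946.
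\bibitem{hk} E. Hazan and T. Koren. Linear regression with limited observation. \emph{ICML}, 2012. arXiv:1206.4678.
\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 1948.
\bibitem{erasures} \emph{Learning with Erasures}. Preprint, arXiv:2612.39885.
\bibitem{wy} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 2019.
\bibitem{xm} L. Xu and B. Mazaheri. Estimating aleatoric uncertainty in the causal treatment effect. arXiv:2602.08461, 2026.
\bibitem{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Theoretical Results}\label{app}

For a signed measure $\nu$, write $\nu=\nu^+-\nu^-$ for its Jordan decomposition and $\|\nu\|$ for the total mass of $\nu^++\nu^-$. Both the upper and the lower bounds use the following form of Bernstein's classical inequality.

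\begin{lem}\label{lem:bern}
Let $\deg p\le a$ with $a\ge1$, and let $|p|\le M$ on $[-2,2]$. Then $|p^{(j)}(t)|/j!\le M(ea/j)^j$ for all $t\in[-1,1]$ and $j\ge1$.
\end{lem}
\begin{proof}
The function $p(2\cos\theta)$ is a trigonometric polynomial of degree at most $a$. The maximum principle gives $|p(z)|\le Me^{a|\beta|}$ for $z=2\cos(\alpha+i\beta)$. Every complex $z$ has this form, and
\[
|z-t|^2=(2\cos\alpha-t\cosh\beta)^2+(4-t^2)\sinh^2\beta\ge\beta^2.
\]
Hence $|p(z)|\le Me^{a|z-t|}$. Apply Cauchy's estimate on the circle of radius $j/a$ about $t$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:nonid} and~\ref{thm:lower}}

We construct two laws for a scalar margin, spread the margin over a block of attributes, make the observable marginals exactly equal when needed, and combine two blocks.

Take $n=\infty$ for Theorem~\ref{thm:nonid}. Define
\begin{gather*}
m'=\min\{2k,\lceil\log_4n\rceil\},\qquad L'=\min\{m',\lceil\log_4(1/\eta)\rceil\},\\
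\Psi=(\gamma L')^{1/2}(km')^{1/4},\qquad g=2\gamma,\qquad \rho=\sqrt{m'/k}\,/700.
\end{gather*}
Since $\lceil\log_4u\rceil\le2\log u$ for $u\ge2$, we have $m'\le2m$ and $1\le L'\le2L$. Therefore $\min\{L',\Psi\}\le2\Phi$.

\paragraph{Step 1: Laws of the margin.}

\begin{lem}\label{lem:prior}
There are probability measures $Q,Q'$ on $[-1/5,1/5]$ such that:
\begin{enumerate}
\item[(a)] their moments of order at most $m'$ agree;
\item[(b)] both are supported on $[-\rho,\rho]$, or $\|Q-Q'\|\le4^{-m'}$;
\item[(c)] $Q(t<g)\le\eta$;
\item[(d)] $Q'(\{-g\})\ge\frac12\exp(-1250\min\{L',\Psi\})$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{A basic pair.} Fix an integer $j\ge1$ and a length $r>0$. Let $t_0,\dots,t_j$ be the extremal points of the degree-$j$ Chebyshev polynomial of the first kind, rescaled to $[g,g+r]$. Lagrange interpolation gives weights $a_i$ with $p(-g)=\sum_ia_ip(t_i)$ whenever $\deg p\le j$. Their signs alternate, because $-g$ lies outside the interval. Taking $p=1$, and then the Chebyshev polynomial itself, gives
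\[
\sum_ia_i=1,\qquad A:=\sum_i|a_i|=\cosh\big(j\,\mathrm{arcosh}(1+4g/r)\big)\le e^{j\sqrt{8g/r}}.
\]
Thus
\[
Q_{j,r}=\frac2{A+1}\sum_ia_i^+\delta_{t_i},\qquad
Q'_{j,r}=\frac2{A+1}\Big(\delta_{-g}+\sum_ia_i^-\delta_{t_i}\Big)
\]
are probability measures with equal moments up to order $j$. The first is supported on $[g,g+r]$. The second has mass at least $e^{-j\sqrt{8g/r}}$ at $-g$.

\emph{First construction.} If $L'<m'$, then $4^{-L'}\le\eta$, and we take $Q=Q'=(1-4^{-L'})\delta_g+4^{-L'}\delta_{-g}$. If $L'=m'$, we take $Q=Q_{m',g}$ and $Q'=(1-\alpha)Q+\alpha Q'_{m',g}$ with $\alpha=4^{-m'}/2$. In both cases the supports lie in $[-g,2g]\subset[-1/5,1/5]$, properties (a)--(c) hold, and
\begin{equation}\label{eq:first}
Q'(\{-g\})\ge\tfrac12e^{-5L'}.
\end{equation}

\emph{Second construction.} Put $r=\rho L'/(44m')$, so that $L'\sqrt{8g/r}\le702\Psi$. If $g>r$, this inequality gives $5L'\le1250\Psi$, and \eqref{eq:first} already proves (d). Assume from now on that $g\le r$.

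The pair $Q_0=Q_{L',r}$, $Q_0'=Q'_{L',r}$ is supported on $[-2r,2r]\subset[-\rho,\rho]$, and $Q_0'(\{-g\})\ge e^{-702\Psi}$. If $L'=m'$, it satisfies (a)--(c).

If $L'<m'$, we use the allowed margin violations to match the remaining moments. Let $p(t)=\sum_{j\le m'}p_jt^j$ satisfy $|p|\le1$ on $[-\rho,\rho]$. Lemma~\ref{lem:bern}, rescaled, gives $|p_j|\le(2em'/(\rho j))^j$. Hence
\[
\Big|\int p\,d(Q_0'-Q_0)\Big|\le2\sum_{j>L'}\Big(\frac{4em'r}{\rho j}\Big)^j\le2\sum_{j>L'}4^{-j}\le4^{-L'}\le\eta.
\]
By the Hahn--Banach and Riesz theorems, some signed measure $\tau$ on $[-\rho,\rho]$ with $\|\tau\|\le\eta$ has the same moments as $Q_0'-Q_0$ up to order $m'$. In particular its total mass is zero. Then
\[
Q=\frac{Q_0+\tau^+}{1+\|\tau\|/2},\qquad Q'=\frac{Q_0'+\tau^-}{1+\|\tau\|/2}
\]
are probability measures satisfying (a)--(c), and $Q'(\{-g\})\ge\frac12e^{-702\Psi}$.

The better of the two constructions satisfies (d).
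\end{proof}

\paragraph{Step 2: One block of attributes.}
For $|t|\le1/5$ we define a law $\mu_t$ on a block $z$ of $D$ attributes, together with a weight vector $v$ of norm one.

\emph{Euclidean geometry.} Let $D=2k$, $v=D^{-1/2}(1,\dots,1)$ and $\sigma=1/(100\sqrt k)$. Let $\tilde\mu_t$ be the law of $tv+\sigma\xi$ with $\xi\sim\mathcal N(0,I-vv^\top)$. Obtain $\mu_t$ by conditioning on $\|\xi\|_2\le10\sqrt k$. Since $\E e^{\|\xi\|_2^2/4}\le2^k$, the discarded event has probability at most $\beta:=e^{-24k}$. Under $\mu_t$ we have $v^\top z=t$ and $\|z\|_2^2\le1/20$.

\emph{Boolean geometry.} Let $u=k/\gamma\ge20$, $D=\lceil20k\gamma^{-2}\log u\rceil$ and $v=D^{-1}(1,\dots,1)$. Under $\tilde\mu_t$, the coordinates are independent signs with mean $t$. Obtain $\mu_t$ by conditioning on $|v^\top z-t|\le\gamma$. By Hoeffding's inequality, the discarded event has probability at most $2e^{-D\gamma^2/2}\le\beta:=2u^{-10k}$.

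In both geometries $2D\le d$, the law $\mu_t$ is exchangeable, and $\mu_{-t}$ is the image of $\mu_t$ under $z\mapsto-z$. If $t\ge g$, then $v^\top z\ge\gamma$ almost surely under $\mu_t$.

Set $\mu=\int\mu_t\,dQ(t)$ and $\mu'=\int\mu_t\,dQ'(t)$. Let $\Delta$ be the norm of the marginal of $\mu'-\mu$ on the first $k$ coordinates, and put $H=\sum_{j\le k}\binom Dj2^j$.

\begin{lem}\label{lem:close}
We have $\Delta\le4^{-m'}$. If $m'=2k$, then also $H\Delta\le1$.
\end{lem}
\begin{proof}
Define $\tilde\Delta$ in the same way from $\tilde\mu_t$. Since $\|\mu_t-\tilde\mu_t\|\le2\beta$, we have $\Delta\le\tilde\Delta+4\beta$.

Consider the density of the first $k$ coordinates under $\tilde\mu_t$ relative to $\tilde\mu_0$. It has an expansion $\sum_jt^jf_j$ with
\[
\int|f_j|\,d\tilde\mu_0\le(100\sqrt k)^j/\sqrt{j!}.
\]
In the Boolean case this holds because $f_j=e_j(z_1,\dots,z_k)$ has second moment $\binom kj\le k^j/j!$. In the Euclidean case, $k^{-1/2}\sum_{i\le k}z_i$ has law $\mathcal N(t/\sqrt2,\sigma^2/2)$. The orthogonal components of $(z_1,\dots,z_k)$ are independent of it, and their law does not depend on $t$. So $f_j$ is $\sigma^{-j}/j!$ times the $j$th Hermite polynomial of a standard normal variable, and that polynomial has second moment $j!$.

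If $\|Q-Q'\|\le4^{-m'}$, the first claim is immediate. Otherwise both measures live on $[-\rho,\rho]$. By (a) and $j!\ge(j/e)^j$,
\[
\tilde\Delta\le2\sum_{j>m'}\frac{(\sqrt{m'}/7)^j}{\sqrt{j!}}\le2\sum_{j>m'}(\sqrt e/7)^j\le\tfrac23\,4^{-m'}.
\]
Also $4\beta\le16^{-k}/3\le4^{-m'}/3$, which proves the first claim.

Now let $m'=2k$. In the Euclidean case $H\le3^D=9^k$ and $\Delta\le16^{-k}$. In the Boolean case $f_j=0$ for $j>k$, so $\tilde\Delta=0$ and $\Delta\le8u^{-10k}$. There $H\le(2D+1)^k\le(43u^2\log u)^k\le u^{4k}$. In both cases $H\Delta\le1$.
\end{proof}

\paragraph{Step 3: Exactly equal marginals.}
We perform this step only if $m'=2k$. Let $z_*=1/(2\sqrt D)$ in the Euclidean case and $z_*=1$ in the Boolean case. For $B\subset\{1,\dots,D\}$, let $\pi_B$ keep the coordinates in $B$ and replace the others by $z_*$. Writing $\#$ for the push-forward, define
\[
\omega=\sum_{|A|\le k}\ \sum_{B\subset A}(-1)^{|A\setminus B|}(\pi_B)_\#(\mu'-\mu).
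\]
There are $H$ terms, each of norm at most $\Delta$ by exchangeability. Hence $\|\omega\|\le1$. The measure $\omega$ is invariant under permutations, and therefore so are $\omega^\pm$.

Let $f$ be a bounded function of the coordinates in a set $V$ with $|V|\le k$. The sum $\sum_{B\subset A}(-1)^{|A\setminus B|}f(\pi_Bz)$ vanishes unless $A\subset V$. By inclusion--exclusion, its sum over $A\subset V$ is $f(z)$. So $\int f\,d\omega=\int f\,d(\mu'-\mu)$, and in particular $\omega$ has total mass zero. Replace $\mu$ and $\mu'$ by
\[
\frac{\mu+\omega^+}{1+\|\omega\|/2}\qquad\text{and}\qquad\frac{\mu'+\omega^-}{1+\|\omega\|/2}.
\]
These are exchangeable probability measures with $\Delta=0$.

The added points $\pi_Bz$, with $|B|\le k$, do not violate the margin. In the Euclidean case,
\[
v^\top\pi_Bz\ge\frac14-\frac{\|z\|_2}{\sqrt2}\ge\frac14-\frac1{\sqrt{40}}>\gamma,\qquad
\|\pi_Bz\|_2^2\le\frac1{20}+\frac14<\frac12.
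\]
In the Boolean case, $\pi_Bz\in\{\pm1\}^D$ and $v^\top\pi_Bz\ge1-2k/D>\gamma$.

Whether or not this step was performed, we now have exchangeable laws $\mu,\mu'$ with
\begin{equation}\label{eq:summary}
\mu(v^\top z<\gamma)\le\eta,\qquad \mu'\ge\epsilon\,\mu_{-g},\qquad \Delta\le1/n,
\qquad\text{where }\epsilon=\tfrac14e^{-2500\Phi}.
\end{equation}
For the third inequality, note that $m'<2k$ implies $4^{-m'}\le1/n$.

\paragraph{Step 4: Two blocks and a sign flip.}
Draw $Y$ uniformly. Independently draw a vector $Z$ of two blocks from
\[
\tfrac12(\mu\otimes\mu_g+\mu_g\otimes\mu')\ \text{ under }P_1,\qquad
\tfrac12(\mu'\otimes\mu_g+\mu_g\otimes\mu)\ \text{ under }P_2.
\]
Let $X=YZ$, padded to dimension $d$ with zeros in the Euclidean case and ones in the Boolean case. Then $X$ lies in the required domain. The weights $(v,0)$ and $(0,v)$ show that $P_1$ and $P_2$, respectively, belong to $\calP(\gamma,\eta)$.

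Let $Z_0\sim\mu_g\otimes\mu_{-g}$ be independent of $Y$. By \eqref{eq:summary}, the law of $Z$ under $P_1$ dominates $\epsilon/2$ times the law of $Z_0$. Under $P_2$ it dominates $\epsilon/2$ times the law of $-Z_0$. As $Y$ is symmetric, every classifier satisfies
\begin{equation}\label{eq:conflict}
\err_{P_1}(h)+\err_{P_2}(h)\ge\frac\epsilon2\Big(\Pr\big(h(YZ_0)\ne Y\big)+\Pr\big(h(YZ_0)\ne-Y\big)\Big)=\frac\epsilon2.
\end{equation}

It remains to account for adaptivity. Give a simulator the label and the first $k$ attributes of each block of each example. It answers the learner's $j$th distinct query to a block with the $j$th attribute of that block. The examples are independent, and both laws are invariant under permutations within a block. Hence the conditional law of a new answer, given all earlier answers, does not depend on which indices in the block were requested. By induction on the queries, the simulator reproduces the law of the learner's output under both $P_1$ and $P_2$.

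For one example, the two laws of the simulator's input differ in norm by at most $\Delta$. If $n=\infty$ in the construction, then $\Delta=0$, and \eqref{eq:conflict} proves Theorem~\ref{thm:nonid}.

For finite $n$, the two laws of the output differ in norm by at most $n\Delta\le1$, so their minimum has mass at least $1/2$. Integrating \eqref{eq:conflict} against this minimum shows that the two expected errors sum to at least $\epsilon/4$. One of them is at least $\epsilon/8$, which proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:id}}

A symmetric polynomial that is affine in each variable is a linear combination of $e_0,\dots,e_K$. It is therefore determined by its values on the diagonal. Consequently
\[
\hat p=\sum_{j=0}^K\frac{p^{(j)}(t)}{j!}\binom Kj^{-1}e_j(T_1-t,\dots,T_K-t),
\]
because both sides equal $p(u)$ when every $T_i$ equals $u$.

Given $(X,Y)$, the variables $T_i-t$ are independent and centered. Their products over distinct index sets are thus orthogonal, and a product of $j$ of them has second moment $s^{2j}$. This gives both identities.

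The bound is trivial for constant $p$. If $a=\deg p\ge1$, then Lemma~\ref{lem:bern}, $\binom Kj\ge(K/j)^j$ and $j^j\ge j!$ bound the term of index $j\ge1$ by
\[
M^2\Big(\frac{ea}j\Big)^{2j}\Big(\frac jK\Big)^j\le M^2\,\frac{(e^2a^2/K)^j}{j!}.
\]
The term of index zero is at most $M^2$. Summing completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}

We have $q''=\kappa\ge0$, $q(1)=q'(1)=0$ and $\deg q=12N-10$. These facts give the qualitative claims. For the estimates, recall that $|U_{N-1}(x)|\le\min\{N,(1-x^2)^{-1/2}\}$ on $(-1,1)$, and that for $\theta>0$,
\[
U_{N-1}(\cosh\theta)=\frac{\sinh N\theta}{\sinh\theta}\in[N,Ne^{N\theta}].
\]
Write $r=N\sqrt{\gamma R}$, so that $NR\ge r\ge6$.

\emph{Upper bounds on $\kappa$.} On $[-2,2]$ we have
\[
\tfrac14\le\varphi\le1+(R+\gamma/2)^2/32\le\cosh(R/2).
\]
On $[-2,-2R]\cup[\gamma,2]$ we also have $1-\varphi^2\ge1-\varphi\ge|t|R/16$. Therefore
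\begin{equation}\label{eq:kup}
\kappa\le N^6e^{3NR}\ \text{ on }[-2,2],\qquad
\kappa(t)\le\Big(\frac{16}{|t|R}\Big)^3\ \text{ on }[-2,-2R]\cup[\gamma,2].
\end{equation}

\emph{Lower bound on $q(0)$.} For $t\in[0,\gamma/4]$ we have $\gamma R/32\le\varphi(t)-1\le\gamma R/8$. Write $\varphi(t)=\cosh\theta$. Then $\sinh^2\theta\le\gamma R$ and $\theta\le1/2$. Since $\cosh\theta-1\le\theta^2$ in this range, $N\theta\ge r/\sqrt{32}\ge r/6\ge1$. Hence $\sinh N\theta\ge e^{r/6}/3$. Integrating $t\kappa(t)$ over $[0,\gamma/4]$ gives
\begin{equation}\label{eq:qlow}
q(0)\ge\frac{\gamma^2}{32}\max\Big\{N^6,\ \frac{e^r}{3^6(\gamma R)^3}\Big\}.
\end{equation}

\emph{The two estimates.} By \eqref{eq:kup},
\[
q(\gamma)\le\int_\gamma^\infty t\Big(\frac{16}{tR}\Big)^3dt=\frac{16^3}{\gamma R^3}.
\]
Dividing by \eqref{eq:qlow} gives $\ell(\gamma)\le Ce^{-r}$.

Next, split the integral of $\kappa$ at $|t|=2R$ and use $NR\ge1$. For $t\in[-2,2]$,
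\[
|q'(t)|\le\int_{-2}^2\kappa\le4RN^6e^{3NR}+\frac{16^3}{4R^5}\le CRN^6e^{3NR}.
\]
Thus $|\ell'|\le CR\gamma^{-2}e^{3NR}$ by \eqref{eq:qlow}. Finally, $R/\gamma=(NR/r)^2\le e^{NR}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\Phi<2400$, the claim holds with $C=e^6$. Assume $\Phi\ge2400$.

Since $L\le m\le\sqrt{km}\le k$, we have $R=\max\{L/\sqrt{km},\gamma\}\in[\gamma,1]$ and $12N\le k$. Moreover,
\[
N_0\sqrt{\gamma R}=\sqrt{\gamma LN_0}=\Phi.
\]
It follows that $N_0\ge2400$ and $N\ge N_0/400$. Hence
\begin{equation}\label{eq:par}
N\sqrt{\gamma R}\ge\Phi/400\ge6,\qquad NR\le L/200,\qquad N^2/k\le m/40000.
\end{equation}
So Lemma~\ref{lem:loss} applies, and $\deg\ell'\le K$.

Let $F(w)=\E\,\ell(Yw^\top X)$. This function is convex, and for $w\in\calW$ it bounds the error of $\mathrm{sign}(w^\top x)$. Given the example and $w_i$, the estimate $\hat p$ is independent of $J$. Proposition~\ref{prop:id}, together with $K\ge k/2$ and $|X_J|\le1$, gives
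\[
\E[G_i\mid w_i]=\nabla F(w_i),\qquad
\E\|G_i\|_2^2\le d^2M^2\exp(288e^2N^2/k)\le\Gamma^2.
\]

Let $w^*\in\calW$ witness $P\in\calP(\gamma,\eta)$, and put $\alpha=1/(\Gamma\sqrt n)$. We apply the usual analysis of projected gradient descent \cite{zink}. Projection does not increase the distance to $w^*$, so
\[
G_i^\top(w_i-w^*)\le\frac{\|w_i-w^*\|_2^2-\|w_{i+1}-w^*\|_2^2}{2\alpha}+\frac\alpha2\|G_i\|_2^2.
\]
Summing, taking expectations, and using convexity and $\|w^*\|_2\le1$, we obtain $\E F(\bar w)\le F(w^*)+\Gamma/\sqrt n$.

Since $\ell\le2M$ on $[-1,1]$, we have $F(w^*)\le\ell(\gamma)+2M\eta$. Therefore
\[
\E\,\err_P(h)\le C\Big(e^{-N\sqrt{\gamma R}}+\frac\eta\gamma e^{4NR}+\frac d{\gamma\sqrt n}e^{4NR+1100N^2/k}\Big).
\]
The hypotheses give $\eta/\gamma\le\sqrt\eta\le e^{-L/2}$ and $d/(\gamma\sqrt n)\le n^{-1/4}\le e^{-m/4}$. By \eqref{eq:par}, the three terms are at most $e^{-\Phi/400}$, $e^{-L/4}$ and $e^{-m/5}$. The theorem follows from $\Phi\le L\le m$. \qed

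\subsection{Proof of Corollary~\ref{cor}}

Expanding the minima in \eqref{eq:phi}, and using $\gamma\le1$, gives
\[
\Phi=\min\Big\{b,\ k\sqrt\gamma,\ \sqrt{\gamma kb},\ \log n,\ \gamma^{1/2}k^{1/4}(\log n)^{3/4},\ (\gamma b)^{1/2}(k\log n)^{1/4}\Big\}.
\]
Hence, for $u>0$, the inequality $\Phi\ge u$ holds if and only if
\[
b\ge u,\qquad k\ge\max\Big\{\frac u{\sqrt\gamma},\frac{u^2}{\gamma b}\Big\},\qquad
\log n\ge\max\Big\{u,\Big(\frac{u^4}{k\gamma^2}\Big)^{1/3},\frac{u^4}{k\gamma^2b^2}\Big\}.
\]
For $\varepsilon$ below a universal constant, Theorem~\ref{thm:lower} shows that $\calE\le\varepsilon$ forces $\Phi\ge c\lambda$. Theorem~\ref{thm:upper} shows that $\Phi\ge C\lambda$ and $n\ge(d/\gamma)^4$ together imply $\calE\le\varepsilon$. Substituting $u=c\lambda$ and $u=C\lambda$ proves the corollary. \qed

\end{document}
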